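# Competitive bundling of licensed and unlicensed wireless service when licensed spectrum is scarce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service providers (SPs) that sell unlicensed access separately compete its price down to zero. Wang and Berry showed that bundling it with licensed service can prevent this. They left open the game in which asymmetric SPs first choose their own bundles and then set prices. We study the subgame perfect equilibria of this game, pure or mixed, when the total licensed bandwidth $B$ is small. With two SPs, convex congestion and concave demand, every equilibrium yields profit of at least an absolute constant times the optimal welfare, however small $B>0$ is. With linear congestion and demand, a third SP destroys this guarantee: total profit in every equilibrium is $O(B^{1/3})$ with three SPs and $O(B)$ with any fixed larger number. Both exponents are sharp. For congestion of the form $x^m$ and any concave demand, the number of SPs that forces profit to vanish with $B$, in every market and every equilibrium, is of order exactly $m$.

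## I. Introduction

An unlicensed band is a commons. Any SP may use it, and each customer it carries degrades the service of all the others. Using the congestion pricing model of [3], Nguyen et al. [2] showed that competing SPs price such a band at zero. The band then earns nothing and is overused.

Wang and Berry [1] observed that SPs usually sell a *bundle*, in which a customer pays one price and spends a fraction $\alpha$ of the time on the unlicensed band. They showed that bundling can restore profit and raise welfare. In their analysis, $\alpha$ is exogenous, chosen by a single incumbent, or agreed upon by symmetric incumbents. Their conclusion asks about the asymmetric case, with each SP choosing both $\alpha$ and its price in an extensive form game. This case decides whether bundling protects the band when SPs cannot agree on how to use it.

In this paper we answer that question when licensed spectrum is scarce. This is the regime in which [1] finds that SPs most want to bundle. The answer depends on the number $n$ of SPs.

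- **Two SPs.** Take any convex congestion, any concave demand, and licensed holdings below an explicit threshold. In every equilibrium, the larger licensee alone earns a constant fraction of the optimal welfare (Theorem 3).
- **Three or more SPs, linear case.** As $B\to0$, profit and welfare in every equilibrium approach their open-access values. The error is $O(B^{1/3})$ for $n=3$ and $O(B)$ for $n\ge4$, and neither exponent can be improved (Theorems 4 and 5).
- **Congestion $x^m$.** There are absolute constants $c_0,C_0$ with the following properties. If $n\ge C_0m$, profit is $O(B)$ in every equilibrium. If $2\le n\le c_0m$ and exactly one SP has no license, some equilibrium has profit bounded away from zero as $B\to0$ (Theorem 6).

The reason is that a bundle commits an SP to a capacity. Routing a fixed share of traffic through a narrow licensed band limits how many customers the SP can serve, and raising $\alpha$ relaxes this limit at no cost. A duopolist can secure a profit by staying small. With enough rivals, the smallest SP always gains by growing.

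Pure price equilibria need not exist under nonlinear congestion [3], so we must control all mixed equilibria of all asymmetric pricing subgames. Our main tool, Theorem 2, does this for congestion $x^m$. It determines each SP's profit up to absolute constant factors and an additive $O(B)$.

In related work, [4] lets one incumbent choose an LTE-U duty cycle, and in [5] SPs choose quantities on both bands. Capacity choice followed by pricing is studied in [6], [7] for hard capacities and in [8] for a duopoly with linear congestion. The last is the closest to the limit of our game. Simultaneous choice of capacity and price is treated in [9], [10]. The idea behind Theorem 3, that a firm can soften its rival by committing to be small, is due to Gelman and Salop [11]. Studying the highest and lowest prices of a mixed equilibrium is standard for hard capacities [6], [12], [13], and we adapt that method. Our game differs from these capacity models because SPs with different bundles congest a shared band at different rates.

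Section II sets up the model. Section III treats price competition for fixed bundles, and Section IV lets the SPs choose them. Section V gives two examples and Section VI concludes. The longer proofs are in the appendices.

## II. System model

There are $n\ge2$ SPs and an unlicensed band of width $W>0$. SP $i$ holds licensed bandwidth $B_i\ge0$, and $B=\sum_iB_i>0$. It is an *incumbent* if $B_i>0$ and an *entrant* otherwise.

A load $X$ on a band of width $Y$ causes congestion $g(X/Y)$. The function $g:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $g(0)=0$. The inverse demand $P:[0,\infty)\to\mathbb R$ is concave and nonincreasing, with $P(0)>0$.

SP $i$ charges $p_i$, serves a mass $x_i$, and places a fraction $\alpha_i$ of its traffic on the unlicensed band. Entrants have $\alpha_i=1$. Write
$$t_i=1-\alpha_i,\quad Q=\sum_jx_j,\quad U=\sum_j\alpha_jx_j,\quad G=g(U/W),\quad \ell_i(x)=t_i\,g(t_ix/B_i),$$
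with $\ell_i=0$ for entrants. As in [1], the delivered price of SP $i$ is $p_i+\ell_i(x_i)+\alpha_iG$.

We call $s=P(Q)-G$ the *rent* of the unlicensed band, and write $s_+=\max\{s,0\}$. The Wardrop conditions read
$$p_i+\ell_i(x_i)\ \ge\ Y_i:=s+t_iG,\qquad\text{with equality if }x_i>0.\tag{1}$$
As in [15], their solutions are the maximizers over $x\ge0$ of $\Phi(x)-p\cdot x$, where
$$\Phi(x)=\int_0^QP(q)\,dq-\int_0^Ug(u/W)\,du-\sum_i\int_0^{x_i}\ell_i(u)\,du$$
is concave. Total profit is $\Pi=\sum_ip_ix_i$, and social welfare is $SW=\Pi+\int_0^Q(P(q)-P(Q))\,dq$.

### A. The bundling game

First, the incumbents simultaneously choose $\alpha_i\in[0,1]$. Next, all SPs observe these choices and simultaneously set prices in $[0,P(0)]$. Finally, customers form a Wardrop flow, with ties resolved in any way.

We consider subgame perfect equilibria (SPE) in mixed strategies, and we allow a public random signal before each stage. The signal is needed only for existence. Statements about every SPE include the equilibria that ignore it.

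**Theorem 1.** *An SPE exists. This remains true if each $\alpha_i$ is restricted to a nonempty closed interval.*

*Proof.* Harris, Reny and Robson [14] prove that a game with finitely many players and stages, observed past actions, compact action sets and continuous payoffs has an SPE when public signals are available. Represent the customers by one player who moves last, picks $x\in[0,2+B/W]^n$ and receives $\Phi(x)-p\cdot x$. By (2) below, this player's best responses are exactly the Wardrop flows. ∎

### B. Benchmarks and units

Under *open access*, the unlicensed band is free and there is no licensed service. The band then serves the mass $Q_0$ with $P(Q_0)=g(Q_0/W)$. We denote the resulting welfare by $SW_0$. We choose units so that $P(0)=Q_0=1$.

The function $R(q)=P(q)-g(q/W)$ is concave and strictly decreasing, with $R(0)=1$ and $R(1)=0$. Let $D$ be its inverse on $[0,1]$, extended by zero to the right. Then $1-y\le D(y)\le1$ for $y\ge0$.

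Every Wardrop flow satisfies
$$1-s_+\le Q\le1+B/W,\qquad x_i\le1+B_i/W.\tag{2}$$
The first bound follows from $s\ge R(Q)$. For the second, convexity of $xg(x)$ shows that average congestion is at least $g(Q/(B+W))$. It is also at most $P(Q)$, and $P(Q)\le g(1/W)$ when $Q\ge1$. The same argument for the customers of SP $i$ gives the third bound.

The optimal welfare is
$$SW^*=\max_Q\Big[\int_0^QP(q)\,dq-Qg\Big(\frac Q{B+W}\Big)\Big]\le\int_0^\infty\Big(P(q)-g\Big(\frac q{B+W}\Big)\Big)_+dq\le1+\frac BW.$$

The *power case* means that $g(x)=x^m$ for a real $m\ge1$, and $B\le1$. A coefficient in $g$ can be absorbed into the unit of bandwidth. In this case $W\ge1$, $Q\le2$ and $G\le2^m$. The *linear case* is the power case with $m=1$ and $P$ affine, so that $P(q)=1-(1-1/W)q$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $n,m,P,W$ and may change from line to line. They do not depend on the $B_i$, the $\alpha_i$ or the equilibrium.

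## III. Price competition with fixed $\alpha$

This section concerns the power case. Here $\ell_i(x)=(x/k_i)^m$, where
$$k_i=B_i\,t_i^{-1-1/m}$$
is the *effective capacity* of SP $i$, and $k_i=\infty$ if $t_i=0$. An incumbent can choose any $k_i\in[B_i,\infty]$. Put
$$K=\sum_jk_j,\qquad K_{-a}=\sum_{j\ne a}k_j,\qquad L=\max\{1,\min_aK_{-a}\},\qquad\sigma=L^{-m}.$$
We write $\pi_i$ for the expected profit of SP $i$ in a price equilibrium, which may be mixed.

### A. The rent of the unlicensed band

**Lemma 1.** *In the power case, every price equilibrium satisfies, almost surely,*
$$s_++\Pi+|SW-SW_0|\le C(\sigma+B).$$

Thus two SPs with large effective capacities are enough to bring the market close to open access.

### B. Individual profits

To compare bundles we need an estimate whose factors do not grow with $n$ or $m$. For $L<\infty$, let $\omega_i=\min\{1,k_i/L\}$ and
$$\rho_0=\sup\{y\ge0:D(y)>K(y/m)^{1/m}\},\qquad
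\rho_a=\sup_{y\ge0}\ y\min\Big\{1,\frac{D(y)-K_{-a}y^{1/m}}{\omega_a}\Big\},$$
with $\infty\cdot0=0$. Let $\rho=\max\{\rho_0,\rho_1,\dots,\rho_n\}$. For $L=\infty$, set $\omega_i=1$ and $\rho=0$.

Roughly, $\rho_0$ is the price level sustained by congestion alone. The quantity $\rho_a$ measures the profit per unit of capacity that SP $a$ can secure when its rivals charge nothing.

Since $8^{-1/m}\le1-7/(8m)$, we have
$$1-\tfrac1{8m}-8^{-1/m}\ge\tfrac3{4m}.\tag{3}$$
Take $y=\sigma/(8m)$ and let $a$ be the largest SP. Then (3) gives the lower bound in
$$\sigma/(11m^2)\le\rho\le m\sigma.\tag{4}$$
The upper bound follows from $D\le1$ if $L>1$, and from $D(1)=0$ if $L=1$.

**Theorem 2.** *There are absolute constants $0<A_1<A_2$ such that, in the power case, every price equilibrium and every SP $i$ satisfy*
$$A_1\omega_i\rho-CB\le\pi_i\le A_2\omega_i\rho+CB.$$

In other words, all SPs earn about the same amount per unit of usable capacity, whichever equilibrium is played.

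### C. The linear case

In the linear case we need exact profits. Let $c_j=1/k_j$, so that $t_j^2=B_jc_j$. If all SPs serve customers, (1) becomes $p=\mathbf1-Mx$, where
$$M=M_0+\tfrac1W\big(tt^{\mathsf T}-t\mathbf1^{\mathsf T}-\mathbf1t^{\mathsf T}\big),\qquad M_0=\mathbf1\mathbf1^{\mathsf T}+\operatorname{diag}(c_j).$$
Both matrices are positive definite when $L<\infty$.

**Lemma 2.** *In the linear case there is $\varepsilon_0>0$, depending only on $n$ and $W$, with the following property. If $BL\le\varepsilon_0$, the price equilibrium is unique and pure, every SP serves customers, and*
$$x=(M+\Delta)^{-1}\mathbf1,\qquad p=\Delta x,\qquad\Delta=\operatorname{diag}\big(1/(M^{-1})_{jj}\big).\tag{5}$$

## IV. Controllable $\alpha$

### A. Two SPs

The first result holds for general $g$ and $P$. The second SP may be an incumbent or an entrant.

**Theorem 3.** *Let $n=2$ and $B_1\ge B_2$. Suppose that $g(1/(6B_1))\ge1$, or that $P$ is constant. Then in every SPE the expected profit of SP 1 is at least $SW^*/2048$. In particular, $\mathbb E\,SW\ge SW^*/2048$.*

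*Proof.* Suppose $g(1/(6B_1))\ge1$. Since $g(1/W)=P(1)\le1$, we have $B_1\le W/6$. Hence $SW^*\le4/3$, and $x_2\le7/6$ by (2).

Let SP 1 choose $t_1\in(0,1]$ with $\ell_1(1/6)=1$. Then $x_1\le1/6$ at all prices, and $\ell_1(x)\le6x$ on $[0,1/6]$. Fix any $\alpha_2$ and any price equilibrium. We claim that at price $1/16$, SP 1 sells at least $1/96$ almost surely. This secures a profit of $1/1536\ge SW^*/2048$.

Suppose instead that $x_1<1/96$ with positive probability. On this event, (1) gives $s\le Y_1<1/8$. Hence $Q>7/8$ and $x_2>5/6$.

If $t_2\ge t_1$, then $\ell_2\ge\ell_1$, which would force $x_2\le1/6$. So $t_2<t_1$, and
$$p_2+\ell_2(x_2)=Y_2\le Y_1<1/8.$$
It follows that $\ell_2(x)\le3x/20$ on $[0,5/6]$, and that SP 2 charges less than $1/8$ with positive probability. Such a price earns less than $7/48$.

Now let SP 2 charge $5/12$, against any price of SP 1. If $x_2<5/6$, then (1) and (2) give $5/12+3x_2/20\ge s\ge5/6-x_2$. So in all cases $x_2\ge25/69$, and SP 2 earns at least $125/828>7/48$. This contradiction proves the claim.

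Finally, let $P$ be constant and let the first condition fail. Then $B_1>W/6$. By choosing $\alpha_1=0$, SP 1 earns $SW^*B_1/(B+W)\ge SW^*/8$. ∎

We have not optimized the constant. What matters is that it does not depend on $B$: an arbitrarily narrow licensed band preserves a fixed share of the value of the unlicensed one.

### B. Any number of SPs in the linear case

**Theorem 4.** *In the linear case, every SPE has the following properties.*

1. *If $n=2$, each incumbent earns at least $1/48-C\sqrt B$.*
2. *If $n=3$, then $\mathbb E\big[\Pi+|SW-SW_0|\big]\le CB^{1/3}$.*
3. *If $n\ge4$, then $\mathbb E\big[\Pi+|SW-SW_0|\big]\le CB$.*

The value $1/48$ appears in [1] as the optimal profit of an incumbent facing an entrant when $W\to\infty$. Part 1 shows that it can be secured asymptotically against any rival.

Part 3 has the right order. For small $B$, an incumbent choosing $\alpha_i=0$ has $Y_i=P(Q)\ge P(1)/2$, so it earns at least $cB_i$. Hence with four SPs, total profit is only of the order available from the licensed bands alone.

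Three SPs form a borderline case. The incentive of the smallest SP to grow can fade as it grows, and the cube root in part 2 is attained.

**Theorem 5.** *Let $P\equiv1$, $g(x)=x$, $W=1$ and $(B_1,B_2,B_3)=(\beta,\beta,0)$. For all small $\beta$ there is an SPE with a deterministic outcome and*
$$\Pi=\big(\tfrac56+o(1)\big)(\beta/48)^{1/3}\qquad\text{as }\beta\to0.$$

### C. Steeper congestion

A steeper congestion function makes prices more sensitive to effective capacity. More SPs are then needed to make expansion attractive.

**Theorem 6.** *There are absolute constants $c_0,C_0>0$ such that the following holds in the power case, for every $m\ge1$ and every concave demand.*

1. *If $n\ge C_0m$, every SPE satisfies $\mathbb E\big[\Pi+|SW-SW_0|\big]\le CB$.*
2. *If $2\le n\le c_0m$ and exactly one SP is an entrant, then for all sufficiently small $B$ there is an SPE in which each incumbent earns at least a constant $c>0$ independent of $B$.*

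Let $n^*(m)$ be the least integer such that, for each $n\ge n^*(m)$, profit tends to zero with $B$ in all markets and all SPE. Theorems 3 and 6 give $n^*(m)=\Theta(m)$.

## V. Examples

First take identical customers, $P\equiv1$, and $g(x)=x$. Then $SW=\Pi$ and $SW_0=0$. Unbundled service with a zero unlicensed price has efficiency $B/(B+W)$. For fixed $n$ and $B\le W$, the results above give the following.

| Number of SPs | $\mathbb E\,SW/SW^*$ in every SPE |
|---|---|
| $2$ | at least $1/2048$ |
| $3$ | $O((B/W)^{1/3})$, attained in some markets and equilibria |
| $\ge4$ | $\Theta(B/W)$ |

So the worst equilibrium with two SPs has bounded inefficiency, while even the best equilibrium with three does not.

Next take $P(q)=1-q$ and $g(x)=x$, in the original units of [1]. Here $SW_0=W^2/(2(1+W)^2)$, and $SW^*\to W/(2(W+2))$ as $B\to0$. For fixed $n\ge3$ and $W$, the efficiency of every SPE therefore tends to
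$$1-\frac1{(1+W)^2}.$$
This is poor for a narrow unlicensed band and nearly optimal for a wide one. By comparison, [1] obtains efficiency $1/2$ with scarce licensed spectrum, $W\to\infty$ and many SPs that choose $\alpha$ jointly to maximize profit.

## VI. Conclusion

We studied bundling when each SP controls its own use of the unlicensed band and licensed spectrum is scarce. Two SPs always preserve a constant share of the optimal welfare. In the linear case, three or more compete the rent away as $B\to0$. For congestion $x^m$, the critical number of SPs is of order $m$.

The exact critical number for $m>1$ remains open, as does the question of whether every equilibrium below it retains profit. Our bounds also say little about markets in which the two kinds of spectrum are comparable in size.

## Appendix A: Proof of Lemma 1

By (1),
$$\Pi=sU+\sum_{i:B_i>0}t_ix_i\big(P(Q)-(t_ix_i/B_i)^m\big)\le2s_++B.$$
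By (2), $|Q-1|\le s_++B$, and customer surplus is Lipschitz in $Q$ on $[0,2]$. It therefore suffices to show $s\le C(\sigma+B)$. This is trivial if $L=1$.

Let $L>1$, and let SPs 1 and 2 have the largest effective capacities. For $j=1,2$ we have $k_j\ge L/n$ and $t_j=(B_j/k_j)^{m/(m+1)}\le B_j+k_j^{-m}$. So for a suitable $\delta=C(\sigma+B)$, every Wardrop flow has $\ell_j(x_j)\le\delta/2$ and $t_jG\le\delta/2$.

By (1), $s\le p_j+\delta/2$, and $s\ge p_j-\delta/2$ if $x_j>0$. In particular, neither of these SPs sells when its price exceeds the other's by more than $\delta$.

**Case 1: $\pi_j=0$ for some $j\in\{1,2\}$.** When $p_j=0$ we have $s\le\delta$. Otherwise, almost surely, SP $j$ sells nothing both at its equilibrium price and after a deviation to price $\delta$. Both flows then maximize the same function on $\{x_j=0\}$. Each concave term of $\Phi$ is affine between two maximizers, so the flows have the same $P(Q)$ and $G$. Hence $s\le2\delta$.

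**Case 2: $\pi_1,\pi_2>0$.** The tops of the two price supports differ by at most $\delta$. Let $\bar p$ be the larger one. It suffices to show $\bar p\le60\delta$. Suppose not, and put
$$q=\bar p-10\delta,\qquad\zeta=q/\bar p>5/6,\qquad I=[\bar p-4\delta,\bar p],\qquad I'=[\bar p-3\delta,\bar p].$$

Fix the prices of the other SPs. Let $x$ be a flow at prices $z\in I^2$, and let $x'$ be a flow at $(q,p_2)$ with $p_2\in I$. Then $x_2'=0$, and $x'$ also satisfies (1) at $(q,q+\delta)$. Adding the optimality inequalities for $\Phi-p\cdot x$ at these two price vectors gives
$$(z_1-q)(x_1-x_1')+(z_2-q-\delta)x_2\le0.$$
Hence $x_1'\ge x_1+x_2/2$.

Let $X_j(z)$ denote expected sales at $z$, and let $\Lambda=\sup_{I^2}(X_1+X_2/2)$. The deviation to $q$ shows that
$$\pi_1\ge q\Lambda\Pr(p_2\in I).\tag{6}$$
SP 1 has an optimal price in $(\bar p-2\delta,\bar p]$, at which it sells only if $p_2\in I'$. So $\pi_1\le\bar p\Lambda\Pr(p_2\in I')$. With (6), this gives $\Pr(p_2\in I'\mid p_2\in I)\ge\zeta$. The same holds for $p_1$.

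At any optimal $p_1\in I'$, SP 1 sells only if $p_2\in I$. By (6), $\mathbb E[X_1(p_1,p_2)\mid p_2\in I]\ge\zeta\Lambda$. Let $\bar X_j$ be the expectation of $X_j$ given $(p_1,p_2)\in I^2$. Then
$$\bar X_1\ge\zeta^2\Lambda\ge\zeta^2(\bar X_1+\bar X_2/2),\qquad\bar X_1>0.$$
Adding the symmetric inequality gives $\zeta^2\le2/3$, contradicting $\zeta>5/6$. ∎

## Appendix B: A limit game

Theorem 2 and Lemma 2 are proved by contradiction, using the following construction. Fix $n,m,P,W$ and take a sequence of price equilibria with $\sigma/B\to\infty$. Since $L<\infty$, at most one $t_j$ vanishes. So $\Phi$ is strictly concave, flows are continuous in prices, and every price in a support is optimal.

Pass to a subsequence on which $k_1$ is largest, $\sigma\to\hat\sigma$ and $k_j/L\to\kappa_j$. Only $\kappa_1$ can be infinite. Also $\sum_{j\ge2}\kappa_j\le1$, with equality unless $\hat\sigma=1$. Let $J=\{j:\kappa_j>0\}$.

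From now on we measure prices and profits in units of $\sigma$, and we put $r=s/\sigma$ and $\hat D(r)=D(\hat\sigma r)$. In the *limit game*, the SPs in $J$ set prices. Then $r\ge0$ and $x\ge0$ solve
$$p_j+(x_j/\kappa_j)^m\ge r\ \ (\text{with equality if }x_j>0),\qquad\sum_{j\in J}x_j=\hat D(r),\qquad\hat\sigma r\le1.\tag{7}$$
Supply increases with $r$ and demand does not. Hence the solution is unique and continuous in prices. Moreover, $r$ is nondecreasing in each price, and $x_j$ is nondecreasing in the rivals' prices.

**Lemma 3.** *Flows converge to the solution of (7), uniformly over bounded prices in $J$ and arbitrary prices outside $J$. The supports of the SPs in $J$ are uniformly bounded. Along a subsequence, their strategies converge weakly to an equilibrium of the limit game with positive profits. Limits of support points are best responses to it.*

*Proof.* The definition of $k_j$ gives, for finite $k_j$,
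$$\frac{t_j}\sigma=\Big(\frac{B_j}{\sigma k_j/L}\Big)^{\frac m{m+1}},\qquad k_jt_j^{1/m}=\Big(\frac{k_j}L\Big)^{\frac m{m+1}}\Big(\frac{B_j}\sigma\Big)^{\frac1{m+1}}.\tag{8}$$
So $t_j/\sigma\to0$ for $j\in J$. For $j\ge2$, (1) and (8) give
$$x_j\le(k_j/L)\,r_+^{1/m}+o(1).\tag{9}$$

If prices in $J$ are bounded, then $r$ is bounded above. Indeed, either $\hat\sigma=1$ and we use $s\le1$, or some $j\ge2$ lies in $J$ and $r\le p_j+(2L/k_j)^m$. By (9), sales outside $J$ vanish. Hence $Q-U\to0$ and $s-R(Q)\to0$. A negative limit of $r$ would give $Q\to0$ and $s\to1$, which is impossible. So every limit point solves (7), which proves the first statement.

Suppose $J\ne\emptyset$, so that $1\in J$. By (2), (3) and (9), far enough along the sequence, $r<1/(8m)$ implies $x_1\ge1/(2m)$. If instead $r\ge1/(8m)$ and $p_1=1/(16m)$, then (1) bounds $x_1$ away from zero. So SP 1's profit, and hence its equilibrium prices, are bounded away from zero.

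Whatever the others charge, either $x_1>0$ and $r\ge p_1-o(1)$, or $r\ge1/(8m)$. So $r$ is bounded away from zero, and therefore so is the profit of every SP in $J$. Their equilibrium prices must sell with positive probability, so they are bounded by (1) and Lemma 1. The remaining statements follow from weak compactness and uniform convergence of payoffs. ∎

## Appendix C: Proof of Theorem 2

In this appendix, $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Step 1: reduction to the limit game.** We always have $\pi_i\le C(\omega_i\sigma+B)$. If $\omega_i=1$ or $\sigma\le B$, this is Lemma 1. Otherwise, Lemma 1 and (1) give
$$\pi_i\le k_i(C\sigma+2^mt_i)^{1+1/m}\le C(\omega_i\sigma+B_i).$$

Suppose the theorem fails for every $C$. By this bound and (4), there is a sequence of counterexamples with $\omega_i\sigma/B\to\infty$. Apply Appendix B to it.

We reuse the symbols $K,K_{-a},\omega_j,\rho_0,\rho_a,\rho$ for the limit game. They are computed from the $\kappa_j$ and $\hat D$, with $\omega_j=\min\{1,\kappa_j\}$ and $a\in J$. Put
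$$e_a(y)=\hat D(y)-K_{-a}y^{1/m}.$$
This function is nonincreasing, and it is positive only if $y\le1$.

The rescaled $\rho_0$ and $\rho_a$, for $a\in J$, converge to their limit versions. For $a\notin J$, the limit superior of the rescaled $\rho_a$ is at most $\sup\{y:\hat D(y)>Ky^{1/m}\}\le\rho_0$. So the rescaled $\rho$ converges too.

The rescaled $\pi_i/\omega_i$ converges to a number $w_i$. For $j\in J$, we define $w_j$ as the limit profit divided by $\omega_j$. If $i\notin J$, then (8) gives $t_i/\sigma\to0$, and so
$$w_i=\max_y\ y\,\mathbb E(r-y)_+^{1/m}.$$
It suffices to prove $\rho\lesssim w_i\lesssim\rho$.

By (4), $y\gtrsim\rho$ implies $y^{1/m}\gtrsim1$. We will repeatedly use the following consequence.

$(*)$ *An SP $j$ that charges $y\gtrsim\rho$ sells $\gtrsim\omega_j$ whenever $r\ge2y$.*

**Step 2: the highest price.** If $|J|\le1$, then $r\le1$ and $\rho\ge1/4$, so $w_i\le1\le4\rho$. Let $|J|\ge2$, and let $\bar p$ be the highest price in any support, charged by SP $a$.

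On the supports, $r\le\bar p+\rho_0$. For $K=\infty$ this follows from $r\le p_1$. For $K<\infty$, a larger $r$ would give $\hat D(r)>K\rho_0^{1/m}\ge\hat D(\rho_0)$.

Suppose $\bar p>4\rho_0$. If $\kappa_1=\infty$, then $a=1$ and all rival prices are below $\bar p$, since profits are positive. Thus $K_{-a}<\infty$, and all rivals sell whenever SP $a$ sells at $\bar p$.

Consider such a realization. Write $x=x_a$, $X=\sum_{j\ne a}x_j$ and $\ell=r-\bar p$. By Jensen's inequality, the derivative of the rivals' sales with respect to $r$ is
$$\frac1m\sum_{j\ne a}\kappa_j(x_j/\kappa_j)^{1-m}\ge\frac{K_{-a}^m}{mX^{m-1}}.$$
So a small price cut raises $x$ at rate at least $x/\Theta$, where
$$\Theta=m\ell+mxX^{m-1}/K_{-a}^m.$$
Optimality of $\bar p$ and Fatou's lemma give $\mathbb Ex\ge\bar p\,\mathbb E[x/\Theta;\,x>0]$. Realizations with $\Theta\le\bar p/2$ therefore contribute at most half of $\mathbb Ex$. Hence some realization has $\Theta>\bar p/2$ and $x\ge\mathbb Ex/2$.

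In that realization, $m\ell\le\rho_0<\bar p/4$. Indeed, $\ell=0$ if $K=\infty$, and otherwise $K\ell^{1/m}\le\hat D(r)\le K(\rho_0/m)^{1/m}$. Consequently
$$(X+x/2)^m\ge mxX^{m-1}/2>K_{-a}^m\,\bar p/8.$$
Since $\hat D(\bar p/8)\ge X+x$, we obtain
$$e_a(\bar p/8)\ge x/2\ge\mathbb Ex/4>0.\tag{10}$$
In particular, $\bar p\le8$.

Whether or not $\bar p>4\rho_0$, we now have $r\le9m$ on the supports. So $r^{1/m}\le9$ and $x_j\le9\omega_j$ there. When $\bar p>4\rho_0$, (10) also gives
$$\rho_a\ge\frac{\bar p}8\cdot\frac{\mathbb Ex}{9\omega_a}=\frac{w_a}{72}.$$

**Step 3: the upper bound.** We claim that
$$y\Pr(r\ge y)\lesssim\rho\qquad\text{for all }y>0.\tag{11}$$
This is immediate if $\bar p\le4\rho_0$. Otherwise, let $y_b$ be the lowest support price among the rivals of $a$, charged by SP $b$.

If $y_b\ge\rho$, let SP $a$ charge $y_b/32$. Either $(*)$ applies, or $r<y_b/16\le1/2$ and SP $a$ alone serves $\hat D(r)\ge1/2$. So $y_b\lesssim w_a\lesssim\rho$. In all cases, $w_b\le9y_b\lesssim\rho$.

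For $\rho\le y\le\bar p$, let SP $b$ charge $y/16$. If $p_a\ge y$, then $r\ge y/8$. This is clear when SP $a$ sells. When it does not, $e_a(r)\le0$ and we use (10). So $(*)$ gives
$$y\Pr(p_a\ge y)\lesssim w_b\lesssim\rho.$$
For $y>\bar p$ this probability is zero.

Next let SP $a$ charge $y\ge\rho$. On the equilibrium event $\{p_a<y,\ r\ge2y\}$, this raises its price and so keeps $r\ge2y$. By $(*)$,
$$y\Pr(p_a<y,\ r\ge2y)\lesssim w_a\lesssim\rho.$$
The last two displays prove (11).

For $i\in J$, let $y$ be its lowest support price. A sale at $y$ requires $r\ge y$, and this inequality persists at its other support prices. Hence $w_i\le9y\Pr(r\ge y)\lesssim\rho$. For $i\notin J$, the same bound follows from the formula for $w_i$.

**Step 4: the lower bound.** Suppose first that $\rho=\rho_a$ for some $a\in J$, attained at $y\ge\rho$. Let SP $a$ charge $y/2$. If $r\ge y$, it sells $\gtrsim\omega_a$. Otherwise it sells at least $e_a(y)$. Thus $w_a\gtrsim\rho$, and all its support prices are at least $w_a/9\gtrsim\rho$.

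Since $e_a(y)>0$, we have $r\ge\min\{p_a,y\}\gtrsim\rho$ whatever the others charge. By $(*)$, $w_i\gtrsim\rho$.

Suppose next that $\rho=\rho_0$, so that $K<\infty$. Assume that the lowest price $y$ in any support is below $\rho_0/2$. When it is charged, $\hat D(r)\le K(r-y)_+^{1/m}$. This forces $r-y\ge\rho_0/(2m)$, since otherwise $r<\rho_0$ and $\hat D(r)\ge K(\rho_0/m)^{1/m}$.

Raising this price by a small $\varepsilon$ then multiplies profit by at least
$$(1+\varepsilon/y)(1-2m\varepsilon/\rho_0)^{1/m}>1,$$
a contradiction. So all support prices are at least $\rho_0/2$, and $r\ge\rho_0/2$ on the supports. This settles the case $i\notin J$.

If $i\in J$, let it charge $\rho_0/4$. Either $(*)$ applies, or it alone serves $\hat D(r)\ge K(\rho_0/m)^{1/m}\gtrsim\omega_i$. Again $w_i\gtrsim\rho$. ∎

## Appendix D: Proof of Lemma 2

Take any sequence of price equilibria with $BL\to0$, and apply Appendix B. It suffices to show that the conclusion holds far enough along a subsequence.

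In the limit game, $\hat D(r)=1-\hat\sigma r$. Until Step 3, write $c_j=1/\kappa_j$ and $\Delta_j=c_j+1/(\hat\sigma+\sum_{l\ne j}\kappa_l)$. Define $r^*,x^*,p^*$ by
$$x_j^*=\frac{r^*}{\Delta_j+c_j},\qquad p_j^*=\Delta_jx_j^*,\qquad\hat\sigma r^*+\sum_{j\in J}x_j^*=1.$$
If $\kappa_j\le\kappa_i$, then $\kappa_j\Delta_j\le\kappa_i\Delta_i$, so $p_j^*\le p_i^*$. If $\kappa_j>\kappa_i$, then $\Delta_j\le\Delta_i$ and $c_j<c_i$, so $x_j^*>x_i^*$. Thus
$$p_j^*>p_i^*\ \Longrightarrow\ x_j^*>x_i^*.\tag{12}$$
Let $\underline p_j$ and $\bar p_j$ be the limits of the endpoints of the supports. By Lemma 3 they are best responses.

**Step 1: $\underline p\ge p^*$.** The sales of SP $j$ fall at rate at most $1/\Delta_j$ in its own price. They are nondecreasing in the other prices. Optimality therefore gives $\underline p_j\ge\Delta_jx_j(\underline p)$.

At the profile $\underline p$, (7) then gives $x_j\le r/(\Delta_j+c_j)$ for all $j$. Market clearing yields $r\ge r^*$. Hence $\underline p_j\ge r-c_jx_j\ge p_j^*$.

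**Step 2: $\bar p\le p^*$.** Suppose $\mu=\max_j(\bar p_j-p_j^*)>0$, attained at $i$. Consider a realization with $p_i=\bar p_i$ and $x_i>0$. Market clearing gives $r\le r^*+\mu$ and $x_i\le x_i^*$.

Let $S$ be the set of rivals that sell, and put $T=\hat\sigma+\sum_{l\in S}\kappa_l$. A small price cut raises $x_i$ at rate $1/(c_i+1/T)$. We claim that
$$x_i(c_i+1/T)<\bar p_i.\tag{13}$$
If all rivals sell, the left side is at most $p_i^*$, and (13) holds.

Otherwise, some rival $j$ does not sell, so
$$p_j^*+\mu\ge r=p_i^*+\mu+c_ix_i.$$
If $c_i=0$, this contradicts $p_j^*<r^*=p_i^*$. So $c_i>0$ and $p_j^*>p_i^*$. By (12), $x_j^*>x_i$. If $T<\infty$, Step 1 and market clearing give
$$T\mu\ge\hat\sigma(r-r^*)+\sum_{l\in S}(x_l-x_l^*)\ge x_j^*>x_i.$$
So $x_i/T<\mu$, and this also holds if $T=\infty$. Since $c_ix_i\le p_i^*$, (13) follows.

SP $i$ has positive profit, and (13) holds whenever it sells. A small price cut is therefore strictly profitable, a contradiction.

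**Step 3: return to the sequence.** The supports in $J$ shrink to $p^*$. So eventually these SPs sell at all their support prices, whatever the SPs outside $J$ charge.

Also $s/\sigma\to r^*>0$ and $G\to\hat D(r^*)/W$, uniformly in the prices outside $J$. The latter limit is positive unless $J=\emptyset$, in which case $s\to1$. Hence for $j\notin J$ we have $Y_j=(1+o(1))Y_j^*$ uniformly, for a deterministic $Y_j^*>0$.

In unscaled units, such an SP earns $k_jp_j(Y_j-p_j)_+$. Its optimal prices are therefore $(1/2+o(1))Y_j^*$, so it too always sells.

Thus $x=M^{-1}(\mathbf1-p)$ on a neighborhood of the product of the supports. Every support price satisfies $\mathbb Ex_j=p_j(M^{-1})_{jj}$. The left side is decreasing in $p_j$, so each support is a single point. These equations give (5). ∎

## Appendix E: Proof of Theorem 4

We may assume that $B$ is small, since otherwise all the bounds hold after enlarging $C$. For $L<\infty$, let $\pi_i^0$ be the profit given by (5) with $M_0$ in place of $M$.

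**Step 1: under $M_0$, the smallest SP gains by growing.** Put
$$T=1+K,\qquad\phi_j=\frac{k_j}T,\qquad u_j=\frac{\phi_j}{2-\phi_j},\qquad h_j=(T-k_j)u_j=\frac{k_j(1-u_j)}2,$$
and $H=1+\sum_jh_j$. We drop the index $i$ from $k_i,\phi_i,u_i$. Solving (5) gives $x_j=h_j/H$ and
$$\pi_i^0=\frac{Tk(T-k)}{(2T-k)^2H^2}.\tag{14}$$
A rival with infinite capacity is covered by taking limits. All SPs but the largest have $h_j\ge k_j/3$, so $\pi_i^0\le1/H\le3/L$.

Let $\xi=\log k$ and $\mathcal E=\partial_\xi\log\pi_i^0$. Differentiating (14) gives
$$\mathcal EH=(1-\phi u)H-k(1-u)^2-2k\sum_{j\ne i}u_j^2.\tag{15}$$
In particular, $\mathcal E\le1$.

We also have $|\partial_\xi\mathcal E|\le C$. Indeed, (14) is a ratio of polynomials in $k$ with nonnegative coefficients and bounded degree. For such a polynomial of degree $d$, the second $\xi$-derivative of its logarithm is the variance of a random variable with values in $[0,d]$.

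Now let $n\ge3$ and $k\le k_j$ for all $j$. Then $\phi\le1/3$ and $u\le1/5$. Since $\sum_jh_j\le T/2$, we have $\phi u\sum_jh_j\le ku/2$. Since $T-k_j\ge2k$, we have $2ku_j^2\le h_ju_j$. Substituting in (15),
$$\mathcal EH\ge1-\phi u+\frac12\sum_{j\ne i}k_j(1-u_j)^2-\frac k2\big[(1-u)^2+u^2\big].$$

The largest rival has $k_j(1-u_j)^2\ge ku^2$, because $u+u_j\le1$. Every other rival has $\phi\le\phi_j\le1/2$ and $k_j(1-u_j)^2=4T\psi(\phi_j)$, where $\psi(z)=z(1-z)^2/(2-z)^2$. The function $\psi$ is log-concave, and $\psi(1/2)>\psi(1/3)$. Hence $\psi(\phi_j)\ge\psi(\phi)$, that is, $k_j(1-u_j)^2\ge k(1-u)^2$. Therefore
$$\mathcal EH\ge\tfrac{14}{15}+\tfrac8{25}(n-3)k.$$

Since $\sum_ju_j^2\le1$, (15) also gives $\mathcal E\ge14/15-3k/H$. We use this bound if $H\ge4k$, and the previous one otherwise. The result is
$$\mathcal E\ge\eta(k):=\begin{cases}1/(13\max\{1,k\}),&n=3,\\ 1/13,&n\ge4.\end{cases}\tag{16}$$

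**Step 2: passing from $M_0$ to $M$.** Let $M_\tau=M_0+\tau(M-M_0)$ for $\tau\in[0,1]$. Call a positive definite family $X(\tau,\xi)$ *regular* if the norm of $X^{-1/2}(\partial X)X^{-1/2}$ is at most $C$ for $\partial=\partial_\xi$, and at most $C\sqrt B$ for $\partial=\partial_\tau$ and $\partial=\partial_\tau\partial_\xi$.

For every vector $z$,
$$\sum_j|t_jz_j|\le\sqrt B\,(z^{\mathsf T}M_0z)^{1/2},\qquad|\mathbf1\cdot z|\le(z^{\mathsf T}M_0z)^{1/2}.$$
Also $\partial_\xi t_i=-t_i/2$ and $\partial_\xi c_i=-c_i$. So for small $B$, we have $M_\tau\succeq M_0/2$ and $M_\tau$ is regular.

Regularity is preserved by sums and by taking the diagonal part. It is preserved by inversion too, since $\partial(X^{-1})=-X^{-1}(\partial X)X^{-1}$. Hence the matrix $\Delta$ built from $M_\tau$ and the matrix $Z=(M_\tau+\Delta)^{-1}$ are regular. Moreover, $Z_{ii}\le1/\Delta_{ii}$ and $\mathbf1^{\mathsf T}Z\mathbf1\le2$.

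Let $F_\tau=\sqrt{\Delta_{ii}}\,(Z\mathbf1)_i$, so that $F_0^2=\pi_i^0$. The product rule and the Cauchy–Schwarz inequality bound $\partial_\tau F_\tau$ and $\partial_\tau\partial_\xi F_\tau$ by $C\sqrt B$. Thus
$$|F_1-F_0|+|\partial_\xi F_1-\partial_\xi F_0|\le C\sqrt B.\tag{17}$$

If $BL\le\varepsilon_0$, then $\pi_i=F_1^2$ by Lemma 2. Otherwise both $\pi_i$ and $F_1^2$ are at most $CB$, by Lemma 1, (17) and $\pi_i^0\le3/L$. So every price equilibrium satisfies
$$|\pi_i-F_1^2|\le CB.\tag{18}$$

Part 1 now follows. If $n=2$ and an incumbent chooses $k_i=4/3$ against capacity $z$, then (14) gives
$$48\,\pi_i^0=\frac{(3+3z)(28+6z)^2}{(7+3z)(7+6z)^2}\ge1.$$

**Step 3: some incumbent earns little.** Let $n\ge3$. Fix an SPE and condition on the first public signal, so that the $k_j$ are independent. Let $v_j$ be the payoff of SP $j$. Let $\underline k>0$ be the least essential infimum of the $k_j$. If $\underline k=\infty$, then $\sigma=0$ and Lemma 1 finishes the proof.

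Otherwise put $\eta=\eta(\underline k)$ and $\theta=c\eta$, with $c$ small. Some incumbent $i$ has an optimal choice $k\in[\underline k,\underline ke^\theta]$. Fix rival capacities, all at least $\underline k$, with $L<\infty$.

By (16) and $|\partial_\xi\mathcal E|\le C$, we have $\eta/2\le\mathcal E\le1$ on $[\underline k,\underline ke^{2\theta}]$. So on $[k,ke^\theta]$, (17) gives
$$\partial_\xi(F_1^2)\ge\tfrac\eta2F_0^2-C\sqrt B\,F_0-CB\ge\tfrac\eta4F_0^2-CB/\eta.$$
Integrate this, and use (17), (18) and the monotonicity of $F_0$. For any selection of price equilibria,
$$\pi_i(ke^\theta,k_{-i})\ge(1+c\eta^2)\,\pi_i(k,k_{-i})-CB.$$
By Lemma 1, this also holds when $L=\infty$. Since $k$ is optimal, taking expectations yields
$$v_i\le CB/\eta^2.\tag{19}$$

**Step 4: all SPs earn little.** We state the next lemma for the power case, since it is used again in Appendix G.

**Lemma 4.** *In the power case with $n\ge3$, every incumbent $i$ in an SPE satisfies*
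$$z\Pr(\sigma\ge z)\le C(v_i+B)\quad(0<z\le1),\qquad\mathbb E\sigma\le C(v_i+B).$$

*Proof.* Let $L_{-j}$ be $L$ computed without SP $j$, so that $L_{-j}\le L\le L_{-j}+k_j$. Suppose incumbent $j$ deviates to $k_j=\lambda\ge1$. On the event $L_{-j}\le\lambda$, we have $L\le2\lambda$ and $\omega_j\ge1/2$. Theorem 2 and (4) then give
$$\lambda^{-m}\Pr(L_{-j}\le\lambda)\le C(v_j+B).\tag{20}$$
With $\lambda=z^{-1/m}$, this proves the first bound.

Put $V=B+\mathbb E\sigma$, so that $v_j\le CV$ for all $j$ by Lemma 1. Let $f_j=\Pr(k_j\le\lambda)$. By independence,
$$\Pr(\sigma\ge z)\le\sum_a\prod_{j\ne a}f_j.$$
In a nonzero term, every $j\ne a$ is an incumbent. By (20),
$$\prod_{l\ne a,j}f_l\le\Pr(L_{-j}\le n\lambda)\le CV/z.$$
Multiplying over $j\ne a$ gives $\Pr(\sigma\ge z)\le C(V/z)^{1+\gamma}$, where $\gamma=1/(n-2)$.

Take the geometric mean of the two tail bounds, cap it at 1, and integrate over $z$. This gives
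$$V\le C\big((v_i+B)V^{1+\gamma}\big)^{1/(2+\gamma)}.$$
Hence $V\le C(v_i+B)$. ∎

If $n\ge4$, then (19) and Lemma 4 give $\mathbb E\sigma\le CB$. If $n=3$, then $\sigma\le1/\max\{1,\underline k\}=13\eta$. A probability is at most its cube root, so
$$\mathbb E\sigma\le\int_0^{13\eta}\Big(\frac{CB}{\eta^2z}\Big)^{1/3}dz\le CB^{1/3}.$$
Lemma 1 now gives parts 2 and 3. ∎

## Appendix F: Proof of Theorem 5

Let $y_j=\alpha_j/t_j$ for $j=1,2$. Whenever Lemma 2 applies, we have $s=p_3>0$ and $Y_j=t_j(1+y_js)$. The first-order conditions are $p_j=Y_j/2$ and $x_3=s(1+\beta y_1^2+\beta y_2^2)$. Together with $U=1-s$, they give
$$s=\frac{2-\beta(y_1+y_2)}{4+3\beta(y_1^2+y_2^2)},\qquad\pi_j=\frac\beta4(1+y_js)^2.$$

Let $y^*$ be the positive root of $3\beta^2y^3+6\beta y=4$, so that $y^*\sim(4/3)^{1/3}\beta^{-2/3}$. At $y_1=y_2=y^*$ we have $BL\to0$, so Lemma 2 applies. There
$$s\sim(\beta/48)^{1/3},\qquad\pi_1=\pi_2\sim s/12,\qquad\pi_3\sim2s/3.$$

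Fix $y_2=y^*$. The equation for $y^*$ says that $y_1=y^*$ is a critical point of $y_1s$. This function is a concave quadratic divided by a positive convex one, and its value at $y^*$ is positive. So $y^*$ is a global maximizer. Hence no deviation with $BL\le\varepsilon_0$ is profitable.

By Lemma 1, any other deviation earns $O(\beta)$, which is less than $\pi_1$ for small $\beta$. The same holds for SP 2. Combining $(y^*,y^*)$ with continuation strategies from Theorem 1 gives the required SPE. ∎

## Appendix G: Proof of Theorem 6

**Part 1.** Let $\lambda=36A_2/A_1$, and suppose $n-1\ge2\lambda m$. Define $\underline k$ as in Appendix E. Again we may assume it is finite. Some incumbent $i$ has an optimal choice $k\in[\underline k,2\underline k]$. Almost surely,
$$\min_aK_{-a}\ge(n-1)\underline k\ge\lambda mk.$$

Suppose $L<\infty$, and let SP $i$ deviate to $\lambda k$. This multiplies $K$, $L$ and each $K_{-a}$ by at most $1+1/m$, which is at most $\min\{2,3^{1/m}\}$. It multiplies $\omega_i$ by at least $\lambda/2$, and it increases no other $\omega_a$.

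Replacing $y$ by $y/3$ in the definitions shows that $\rho_0$ and each $\rho_a$ with $a\ne i$ fall by a factor of at most 3. Before the deviation, $K\le(1+1/m)K_{-i}$, so the same substitution gives $\rho_i\le3\rho_0$. Hence $\rho$ falls by a factor of at most 9.

Theorem 2 now gives
$$\pi_i(\lambda k,k_{-i})\ge2\pi_i(k,k_{-i})-CB.$$
By Lemma 1, this also holds when $L=\infty$. Since $k$ is optimal, $v_i\le CB$. Lemmas 4 and 1 complete the proof of part 1.

**Part 2.** Restrict every incumbent to $k_j\le4$. By Theorem 1, the restricted game has an SPE. After all other first-stage choices, use continuation strategies from an SPE of the unrestricted game. We show that no deviation to $k_i>4$ is profitable.

Let $S\le4(n-2)$ be the total capacity of the other incumbents, and let $k_i=k\ge2$. The entrant has infinite capacity, so $L=k+S$, $\omega_i=k/L$ and
$$\rho=\sup_{y\ge0}\ y\big(D(y)-Ly^{1/m}\big).$$
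Since $D\le1$, we have $\rho\le L^{-m}/m$. Taking $y=L^{-m}/8\le1/(8m)$ and using (3) gives $\rho\ge L^{-m}/(11m)$.

With $f(k)=k(k+S)^{-m-1}$, Theorem 2 therefore yields
$$\frac{A_1f(k)}{11m}-CB\le\pi_i\le\frac{A_2f(k)}m+CB.$$
If $n\le m$, then $f$ is decreasing on $[4,\infty)$. Moreover,
$$\frac{f(2)}{f(4)}\ge\frac12\Big(1+\frac1{2n}\Big)^m\ge2^{m/(2n)-1}.$$
For a small absolute $c_0$ and $n\le c_0m$, this ratio exceeds $22A_2/A_1$. Also $f(2)\ge2(4n)^{-m-1}$, uniformly in $S$.

So for small $B$, the choice $k_i=2$ is strictly better than every $k_i>4$ against all restricted rival choices. The strategies above therefore form an SPE of the full game. The same choice secures each incumbent a profit of at least some $c>0$ that does not depend on $B$. ∎
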